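\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cE}{\mathcal E}
\newcommand{\cD}{\mathcal D}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}

\title{Learning below the reach:\\ kernel Laplacians resolve exponentially small gaps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph Laplacians fail when two parts of the data manifold pass closer to each other than the spacing of the samples. In intrinsic dimension $m$, a gap of width $\tau$ costs them about $\tau^{-m}$ unlabelled points, and local linear methods lower this to about $\tau^{-m/2}$. We show that on analytic manifolds the true cost is of order $\log^m(1/\tau)$. The kernel Laplacian of Cabannes, Pillaud-Vivien, Bach and Rudi, run with an exponentially small ridge, attains this bound up to a $\log\log$ factor whenever a complex thickening of the manifold stays embedded. It then recovers the low spectrum, and classifies every point correctly from one label per cluster. Without that condition, a masked kernel achieves the same goals in polynomial time from $O(\log^{2m}(1/\tau))$ points. For clustering, a polylogarithmic sample size remains sufficient under adversarial noise proportional to the gap.
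\end{abstract}

Laplacian methods should propagate labels along the support of the data and not across empty space. Their classical implementation joins neighbouring samples in a graph \cite{Zhu,BN}. It breaks down when edges jump between two nearby parts of the support \cite{BS}. The theory of manifold learning excludes these short circuits by assuming that the sample is finer than the \emph{reach} of the manifold, the largest distance within which nearest-point projection is unique. For reach $\tau$ and dimension $m$, this takes about $\tau^{-m}$ points. This curse of dimensionality is paid before any convergence rate applies, however smooth the manifold is.

Cabannes et al.\ \cite{CPBR} replaced the graph by a gradient penalty in a reproducing kernel Hilbert space, with the aim of trading smoothness against dimension. Their motivating example consists of concentric circles, with one label each. However, their guarantee depends on the kernel norms of the eigenfunctions, and these blow up as the circles approach each other. It leaves open whether the kernel method can find low-density regions that are too thin for a graph to see. We show that it can: from samples spaced $h$ apart, it resolves gaps that are, up to a logarithm in the exponent, of width $e^{-c/h}$.

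\paragraph{Paper organization.}
Section~\ref{sec:lap} describes the problem. Section~\ref{sec:ker} defines the estimators, and Section~\ref{sec:imp} explains how to compute them. The results are stated in Section~\ref{sec:stat} and proved in the appendices.

\paragraph{Contributions.}
We consider closed analytic manifolds in any ambient dimension.
(\emph{i}) The unmodified kernel Laplacian needs about $(\log(1/\tau)/r)^m$ points, where $r$ measures how far the manifold extends into complex space without meeting itself. One always has $r\gtrsim\sqrt\tau$, and $r=1$ for concentric circles.
(\emph{ii}) A closed-form kernel test removes all short circuits from $O(\log^{2m}(1/\tau))$ points, with no condition on $r$.
(\emph{iii}) The sample complexity of recovering the clusters is $\Theta(\log^m(1/\tau))$. It stays polylogarithmic when every point is displaced by up to $\tau/100$.

\paragraph{Related work.}
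Standard guarantees for homology, Laplacian spectra and manifold reconstruction apply once the sample is finer than the reach \cite{NSW,GGHS,AL}. Clustering by pairwise distances handles gaps of order $(\log n/n)^{1/m}$ \cite{AC,Wang}. Lower bounds at this scale \cite{Bal,Wang} concern classes of manifolds different from ours. Local linear fits handle gaps of order $(\log n/n)^{2/m}$ \cite{ACL}, the best guarantee we know of for general curved clusters. Intersecting manifolds can be separated under a condition on their angles \cite{GHL}, which nearly parallel sheets violate. Later analyses of the kernel Laplacian \cite{PB,CB} improve its rates for a fixed distribution.

Several of our tools have precedents. Fitting equations to a union of pieces before assigning points to pieces is the idea of generalized PCA \cite{VMS}. It also underlies support estimation by kernels and moments \cite{DRT,PPL}. The exponential approximation power of smooth kernels is stressed in \cite{Belkin}, and our sampling argument follows the leverage-score method \cite{CDL}. Our test is a kernel analogue of recovering one factor of a polynomial from a power-series root \cite{Kal}.

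\section{Laplacian regularization on a manifold}\label{sec:lap}

\subsection{Diffusion operator}
Let $M\subset\R^d$ be a compact $m$-dimensional submanifold without boundary, $m\geq1$. Its $q$ connected components are the \emph{clusters}. The geodesic distance $d_M$ is infinite between clusters. We observe independent unlabelled points $X_1,\dots,X_n$ from a law $\rho$ with density $p$ on $M$. The diffusion operator $\mathcal L$ is the self-adjoint operator on $L^2(\rho)$ associated with $\int|\nabla_Mf|^2d\rho$, where $\nabla_M$ is the tangential gradient. Its eigenvalues are
\[
0=\lambda_1=\dots=\lambda_q<\lambda_{q+1}\leq\cdots,
\]
with orthonormal eigenfunctions $e_j$. We write $\|\cdot\|_\rho$ for the norm of $L^2(\rho)$ and $\|f\|_{H^1}^2=\|f\|_\rho^2+\int|\nabla_Mf|^2d\rho$. The low-density separation hypothesis of \cite{CPBR} is that the regression function lies in the span of the first few $e_j$.

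\subsection{Drawbacks of graphs and of a moderate ridge}
Consider two parallel sheets at distance $\tau$, and join samples within distance $h$. If $h\geq2\tau$, a constant fraction of the expected edges cross the gap. If $h<2\tau$, a point has $O(n\tau^m)$ neighbours on average. No choice of $h$ works when $n\ll\tau^{-m}$.

The usual analysis of kernel methods meets a similar obstacle. A function equal to $0$ on one sheet and $1$ on the other has a gradient of size $1/\tau$ somewhere, and hence a large norm. The ridge must then be tiny, whereas the bound of \cite{CPBR} needs a ridge above $1/n$. We will use that the large gradient is \emph{normal} to $M$. Along $M$, a function of norm $e^L$ in a suitable Gaussian space oscillates only at frequencies of order $L$.

\section{Spectral estimation with kernel Laplacian}\label{sec:ker}

\subsection{The estimator}
Let $k(x,x')=\exp(-|x-x'|^2/2\sigma^2)$, let $k_y=k(\cdot,y)$, and let $\cH$ be the associated Hilbert space. With $\nabla$ the gradient in $\R^d$, set
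\[
\|g\|_n^2=\frac1n\sum_{i}g(X_i)^2,\qquad
\hat\cE(g)=\frac1n\sum_i|\nabla g(X_i)|^2,\qquad
\cE(g)=\int|\nabla g|^2d\rho .
\]
For a ridge $\mu>0$, the kernel Laplacian of \cite{CPBR} has eigenvalues
\begin{equation}\label{eq:est}
\hat\lambda_j=\min_{G\subset\cH,\ \dim G=j}\ \max_{g\in G\setminus\{0\}}\frac{\hat\cE(g)+\mu\|g\|_\cH^2}{\|g\|_n^2},
\end{equation}
and eigenfunctions $\hat e_j$ that are orthonormal for $\|\cdot\|_n$.

\subsection{A kernel test for short circuits}
Fix a sample point $y$. Write power series as $U(x)=\sum_j\langle U_j,(x-y)^{\otimes j}\rangle$ with symmetric tensors $U_j$, and let $\|U\|_\cD^2=\sum_j\|U_j\|^2$, using Hilbert--Schmidt norms. For an integer $s$, split $U=U_{<s}+U_{\geq s}$ by degree. Define
\begin{equation}\label{eq:test}
v_y(x)=\sup\Big\{U_{<s}(x)^2:\ \|U_{<s}\|_\cD^2+e^{-2s^2}\|U_{\geq s}\|_\cD^2\leq1,\ \ U=0\text{ on the samples in }B(y,\tfrac12)\Big\}.
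\end{equation}
We say that $y$ \emph{accepts} $x$ if $|x-y|\leq a$ and $v_y(x)\leq2^{-s}$. The constant $a\leq1/50$ depends only on $m$ and is fixed in Lemma~\ref{lem:small}. The idea is that the low-degree part of an equation for the data must nearly vanish on the sheet through $y$, but need not vanish on the other sheets.

\section{Implementation}\label{sec:imp}

Problem \eqref{eq:est} is a generalized eigenvalue problem on the span of the $k_{X_i}$ and their first derivatives, which has dimension $n(d+1)$ \cite{CPBR}. We analyse this exact version, without low-rank approximation.

The test has a closed form. With $t=(x-y)\cdot(x'-y)$, let $\kappa_0(x,x')=\sum_{j<s}t^j$ and $\kappa_1(x,x')=t^s/(1-t)$. Let $\mathbf K_0,\mathbf K_1$ be their Gram matrices on the samples in $B(y,\frac12)$, and let $\mathbf k=(\kappa_0(x,X_i))_i$ over the same samples. Orthogonal projection gives
\[
v_y(x)=\kappa_0(x,x)-\mathbf k^\top\big(\mathbf K_0+e^{2s^2}\mathbf K_1\big)^{-1}\mathbf k .
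\]

Fix a smooth $\chi:\R_+\to[0,1]$ equal to $1$ on $[0,\frac12]$ and to $0$ on $[\frac23,\infty)$.

\paragraph{Algorithm 1 (masked kernel Laplacian).}
\begin{enumerate}
\item Build the tests from the first half of the sample.
\item In that half, choose a maximal family $(X_i)_{i\in I}$ in which no point accepts another one at distance at most $a/16$.
\item For $i\in I$, set $\theta_i(x)=\chi(|x-X_i|/a)$ if $X_i$ accepts $x$, and $\theta_i(x)=0$ otherwise. Define $\nabla\theta_i(x)$ as the gradient of the formula that applies at $x$.
\item Solve \eqref{eq:est} on the second half, with the kernel $k(x,x')\sum_{i\in I}\theta_i(x)\theta_i(x')$.
\end{enumerate}
All steps are linear algebra of size polynomial in $n$ and $d$. Running times count operations on real numbers.

\section{Statistical analysis}\label{sec:stat}

We address two questions.
\begin{enumerate}
\item How thin a gap can Laplacian regularization exploit from $n$ unlabelled points?
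\item Can any other method do better?
\end{enumerate}
Let $T_y$ be the tangent space at $y$ and $\Pi_y$ the orthogonal projector onto it. For complex vectors, $|\cdot|$ is the Hermitian norm and $x\cdot x'$ is the bilinear product.

\begin{assumption}[Analytic charts]\label{A1}
For each $y\in M$ there is a map $\phi_y(u)=y+u+\psi_y(u)$ from $\{u\in T_y:|u|<20\}$ into $M$, with $\psi_y(u)\in T_y^\perp$ and $\psi_y(0)=0$. Both $\psi_y$ and $p\circ\phi_y$ extend holomorphically to the complex ball $|u|<20$, where $\|D\psi_y\|\leq1$ and $|p\circ\phi_y|\leq A$. Moreover, $p\geq1/A$ on $M$.
\end{assumption}

The number $20$ fixes the unit of length. The assumption controls each piece of $M$ separately and allows different pieces to come arbitrarily close.

\begin{assumption}[Gap]\label{A2}
There is $\tau\in(0,\frac12]$ such that $|x-x'|\geq\tau$ whenever $d_M(x,x')\geq8$.
\end{assumption}

This always holds with $\tau=\min(\mathrm{reach}(M),1)/2$, by \cite[Proposition 6.3]{NSW}. The last assumption is needed only for the unmodified estimator.

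\begin{assumption}[Complex radius]\label{A3}
There is $r\in(0,1]$ such that, whenever $|y-z|\leq1$ and $d_M(y,z)\geq20$, we have $|\phi_y(u)-\phi_z(v)|\geq\tau/4$ for all complex $u,v$ with $|u|\leq r$ and $|v|\leq4$.
\end{assumption}

Fix a spectral range $\Lambda\geq1$. Throughout, \emph{the constants $c,C>0$ depend only on $m$, $A$ and $\Lambda$}. In particular, they do not depend on $d$, $\tau$ or $r$. We call $\Gamma_z=\{\phi_z(v):v\text{ real},|v|\leq4\}$ the \emph{sheet} at $z$.

\begin{proposition}\label{prop:r}
Under Assumptions \ref{A1} and \ref{A2}, Assumption \ref{A3} holds in the following cases.
\begin{enumerate}
\item[(i)] Always, with $r=c\sqrt\tau$.
\item[(ii)] With $r=c/(\kappa\log(1/\tau))$, if for each pair $y,z$ as above the distance from $\phi_y(u)$ to $\Gamma_z$ varies by a factor at most $\kappa$ over real $|u|\leq1$.
\item[(iii)] With $r=1$, for concentric spheres with radii at least $100$.
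\end{enumerate}
\end{proposition}

\begin{theorem}[Kernel Laplacian]\label{thm:1}
Suppose Assumptions \ref{A1}--\ref{A3} hold. Let $0<\eps\leq c$, $0<\delta\leq\frac12$, and let $L\geq C\log(1/(\tau r\eps))$ be an integer. Take $\sigma=cr/\sqrt L$ and $\mu=e^{-L}$. If
\[
n\geq\frac C{\eps^2}\Big(\frac Lr\Big)^m\log\frac{dL}{r\delta},
\]
then the following hold with probability at least $1-\delta$.
\begin{enumerate}
\item[(a)] $|\hat\lambda_j-\lambda_j|\leq C\eps$ whenever $\lambda_j\leq\Lambda$.
\item[(b)] For these $j$ and any $\gamma\in(0,1]$, the $H^1$ distance from $e_j$ to $\mathrm{Span}\{\hat e_i:|\hat\lambda_i-\lambda_j|\leq\gamma\}$ is at most $C\eps/\gamma$.
\item[(c)] Let $\Psi=(\hat e_1,\dots,\hat e_q)$. For all $x,x'\in M$, the distance $|\Psi(x)-\Psi(x')|$ is at most $\eps$ if they lie in the same cluster, and at least $1$ otherwise.
\end{enumerate}
\end{theorem}

For concentric circles, the sample size at fixed accuracy is $O(\log(1/\tau)\log\log(1/\tau))$. For every analytic manifold, it is at most $\tau^{-m/2}$ up to logarithms.

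\begin{corollary}[Labels]\label{cor}
Condition on the event of Theorem \ref{thm:1}. If labels are constant on clusters and each cluster has a labelled point, the nearest-neighbour rule in the embedding $\Psi$ makes no error on $M$.

More generally, let $(X'_l,Y_l)_{l\leq n_\ell}$ be a fresh labelled sample with $|Y|\leq1$, whose regression function $g_\rho$ lies in $\mathrm{Span}\{e_j:\lambda_j\leq\Lambda\}$. Then
\[
\hat g=\sum_{\hat\lambda_i\leq\Lambda+1}\Big(\frac1{n_\ell}\sum_lY_l\,\hat e_i(X_l')\Big)\hat e_i
\qquad\text{satisfies}\qquad
\E\|\hat g-g_\rho\|_\rho^2\leq C\big(n_\ell^{-1}+\eps^2\big).
\]
\end{corollary}

The radius $r$ reflects a real phenomenon: two clusters that meet at a nearby complex point are glued together by the Gaussian kernel.

\begin{proposition}\label{prop:pinch}
Let $\rho$ be uniform on the two circles of radius $100$ centred at $(0,\pm(100+\tau/2))$. Take $\sigma=R/\sqrt L$ and $\mu=e^{-L}$, where $R\leq1$, $L\geq C\log(2/R)$ and $L/R\leq\tau^{-1/2}/11$. Then $\lambda_2=0$, but $\hat\lambda_2\geq c$ with probability tending to one as $n\to\infty$.
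\end{proposition}

Masking removes this obstruction.

\begin{theorem}[All analytic manifolds]\label{thm:2}
Suppose Assumptions \ref{A1} and \ref{A2} hold, with $\eps,\delta$ as above. Run Algorithm 1 with $s\geq C\log(1/\tau)$, $\sigma=c/\sqrt L$ and $\mu=e^{-L}$, where $L=\lceil10\log(1/\eps)+C\rceil$. If
\[
n\geq C\big(s^{2m}+\eps^{-13}\log(d/\delta)\big),
\]
then the following hold with probability at least $1-\delta$.
\begin{enumerate}
\item[(i)] A first-half sample $y$ accepts $x\in M\cap B(y,a)$ if and only if $x\in\Gamma_y$, and every $x\in M$ is accepted by some $y$. The components of the acceptance graph are exactly the clusters.
\item[(ii)] Conclusions (a) and (b) of Theorem \ref{thm:1} hold.
\end{enumerate}
\end{theorem}

The next result answers the second question.

\begin{theorem}[Sample complexity]\label{thm:3}
Consider the laws satisfying Assumptions \ref{A1} and \ref{A2}.
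\begin{enumerate}
\item[(i)] If $n\geq C(\log^m(1/\tau)+\log(1/\delta))$, some estimator decides correctly, with probability $1-\delta$ and for all $x,x'\in M$ at once, whether $x$ and $x'$ lie in the same cluster.
\item[(ii)] Let $d\geq2m+1$, $A\geq A_0(m)$ and $1\leq n\leq c\log^m(1/\tau)$. Every classifier, even one given the cluster labels of all $n$ samples, has expected error at least $0.4$ for some such law with two clusters and $r=1$.
\item[(iii)] Let $\tau\leq c$, and let an adversary move each sample by at most $\tau/100$. If $n\geq C\log^{3m+1}(1/\tau)\log(1/\delta)$, some estimator partitions the sample exactly into clusters with probability $1-\delta$.
\end{enumerate}
\end{theorem}

Thus the thinnest gap that $n$ points can resolve is $\exp(-\Theta(n^{1/m}))$. For $r=1$ and fixed $d$, the sample size in Theorem~\ref{thm:1} is optimal up to a factor $\log\log(1/\tau)$.

\section{Conclusion}

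For analytic data, the reach enters the sample complexity of Laplacian learning only through its logarithm, and kernel methods obtain this gain by linear algebra. Some gaps remain. The polynomial-time method for general manifolds has exponent $2m$ rather than $m$, and we make no efficiency claim for the estimators of Theorem~\ref{thm:3}. Noise proportional to the gap is handled only by exhaustive search. Manifolds with boundary or with finite smoothness are not treated.

\appendix

\section{Local geometry}

Since $T_y$ is tangent, $D\psi_y(0)=0$, and the Schwarz lemma gives $\|D\psi_y(u)\|\leq|u|/20$. The real image of $\phi_y$ is open in $M$. A path starting from $y$ can leave it only after its projection on $T_y$ reaches radius $20$. Hence every $x$ with $d_M(x,y)<20$ is of the form $\phi_y(u)$. For such points,
\[
|u|\leq|x-y|\leq d_M(x,y)\leq\sqrt2\,|u| .
\]
Geodesic balls of radius $t\leq1$ therefore have volume at least $ct^m$, while $\mathrm{vol}(M)\leq A$. It follows that $t$-separated sets have at most $Ct^{-m}$ points. In particular, the number of clusters and their geodesic diameters are at most $C$.

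The sheet at $z$ has the equation
\[
F_z(x):=x-\phi_z(\Pi_z(x-z))=(I-\Pi_z)(x-z)-\psi_z(\Pi_z(x-z))=0 .
\]
The map $F_z$ is holomorphic and $\sqrt2$-Lipschitz on the complex ball $|x-z|<20$. For real $x\in B(z,4)$, the point $x-F_z(x)$ lies in $\Gamma_z$. Thus
\begin{equation}\label{eq:dist}
\mathrm{dist}(x,\Gamma_z)\leq|F_z(x)|\leq\sqrt2\,\mathrm{dist}(x,\Gamma_z).
\end{equation}

\begin{lemma}\label{lem:sheets}
For $y\in M$ there are $K\leq C$ points $y_0=y,y_1,\dots,y_{K-1}$ in $M\cap B(y,1)$, at pairwise geodesic distance at least $20$, whose sheets cover $M\cap B(y,1)$. These sheets are pairwise at distance at least $\tau$.
\end{lemma}
\begin{proof}
Take a maximal $20$-separated family containing $y$. Any $x\in M\cap B(y,1)$ has $d_M(x,y_b)<20$ for some $b$, so $x=\phi_{y_b}(u)$ with $|u|\leq2$. Points on two different sheets are at geodesic distance at least $20-8\sqrt2>8$, and Assumption~\ref{A2} applies.
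\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:r}]
Let $H=F_z\circ\phi_y$. It is holomorphic and bounded by $6$ on $|u|\leq2$, and real on real points. By \eqref{eq:dist}, $|H(u)|\geq\tau$ for real $|u|\leq1$. Since $|H(u)|\leq\sqrt2|\phi_y(u)-\phi_z(v)|$, it suffices in (i) and (ii) to prove $|H|\geq\tau/2$ on the complex ball of radius $r$.

(i) For real $u',u''$, the term $iDH(u')u''$ is purely imaginary. Hence $\mathrm{Re}\,H(u'+iu'')=H(u')+O(|u''|^2)$.

(ii) Let $h=|H(0)|\geq\tau$, so that $|H|\leq2\kappa h$ on the real unit ball. Apply the two-constants theorem to $\zeta\mapsto H(u'+\zeta u''/|u''|)$ on the upper half-disc of radius $\frac12$. Seen from $i|u''|$, the arc has harmonic measure at most $C|u''|$. So $|H(u)|\leq2\kappa h(3/\tau)^{C|u|}\leq4\kappa h$ for $|u|\leq r_1:=c/\log(1/\tau)$. By the Schwarz lemma, $|H(u)-H(0)|\leq h/2$ for $|u|\leq r_1/(10\kappa)$.

(iii) The points $x=\phi_y(u)$ and $x'=\phi_z(v)$ satisfy $x\cdot x=R_1^2$ and $x'\cdot x'=R_2^2$, with $|R_1-R_2|\geq\tau$. Hence $|R_1^2-R_2^2|\leq|x-x'|\,|x+x'|\leq2(R_1+R_2)|x-x'|$.
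\end{proof}

\section{Extending functions from the manifold}

Theorem~\ref{thm:1} rests on two estimates. This section shows that eigenfunctions extend to $\cH$ with negligible normal derivative and with norm polynomial in $1/\tau$. The next section shows that the sample controls all functions of such norm. In both sections,
\begin{equation}\label{eq:par}
0<R\leq1,\qquad L\geq C\log(2/R),\qquad\sigma=R/\sqrt L,\qquad\mu=e^{-L}.
\end{equation}

\subsection{Power series}
For a scalar or vector-valued power series $U$ centred at $y$, let $\|U\|_t=\sum_j\|U_j\|t^j$. This norm is submultiplicative for products and dot products. Indeed, the contraction of two tensors has Hilbert--Schmidt norm at most the product of their norms, and symmetrization is an orthogonal projection. We need two more facts, both independent of $d$.

First, suppose that $U$ depends on $m$ orthonormal coordinates, and is holomorphic and bounded by $B$ on the complex ball of radius $2t$. Its homogeneous part of degree $j$ is bounded by $B(2t)^{-j}$ on the unit sphere of $\C^m$. The mean square of this part on that sphere is $\|U_j\|^2/\binom{j+m-1}{j}$. Therefore
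\begin{equation}\label{eq:few}
\|U\|_t\leq CB .
\end{equation}

Second, let $|z-y|\leq1$ and $t\leq1$. The map $F_z(x)$ is the sum of $x-y$ and of a bounded holomorphic function of $m$ coordinates. Also $\|\ell\cdot(x-y)\|_t\leq t\|\ell\|_t$ for any vector-valued series $\ell$. Hence
\begin{equation}\label{eq:dot}
\|\ell\cdot F_z\|_t\leq C\|\ell\|_t .
\end{equation}

\begin{lemma}\label{lem:trunc}
For a real scalar series $U$, the function $g=k_yU_{\leq L}$ satisfies $\|g\|_\cH\leq\|U\|_{2R}$. Its value and gradient agree with those of $k_yU$ on $\{|x-y|<R\}$, and with zero on the rest of $\R^d$, up to an error $C(L/R)e^{-L/2}\|U\|_{2R}$.
\end{lemma}
\begin{proof}
The factorization $k(x,x')=k_y(x)k_y(x')e^{(x-y)\cdot(x'-y)/\sigma^2}$ gives $\|g\|_\cH^2=\sum_{j\leq L}j!\sigma^{2j}\|U_j\|^2$; see \cite{SHS}. For $j\leq L$ we have $j!\sigma^{2j}\leq R^{2j}$, which proves the norm bound.

Put $t=|x-y|/R$. The term of degree $j$ of $k_yU$ and its gradient are bounded respectively by
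\[
\|U_j\|R^jt^je^{-Lt^2/2}\qquad\text{and}\qquad\|U_j\|R^{j-1}(jt^{j-1}+Lt^{j+1})e^{-Lt^2/2}.
\]
For $t<1$, sum over $j>L$ using $\|U_j\|R^j\leq2^{-j}\|U\|_{2R}$. For $t\geq1$, sum over $j\leq L$ using $t^{L+1}e^{-Lt^2/2}\leq Ce^{-L/2}$.
\end{proof}

\subsection{Separating the sheets}
We use Skoda's division theorem \cite[Th\'eor\`eme 1]{Skoda} in the following form. Let $H$ be a holomorphic map from a ball of $\C^m$ to $\C^d$, with $d>m$ and $\int|H|^{-4m-2}<\infty$. Then there is a holomorphic $\ell$ with
\[
\ell\cdot H=1\qquad\text{and}\qquad\int|\ell|^2|H|^{-4m}\leq2\int|H|^{-4m-2}.
\]

\begin{lemma}\label{lem:W}
Suppose Assumption \ref{A3} holds and $8R\leq r$. For each $y\in M$ there is a real series $W$ with $\|W\|_{2R}\leq\tau^{-C}$ such that, on $M\cap B(y,R)$, we have $W=\mathbf 1_{\Gamma_y}$ and $\nabla W=0$.
\end{lemma}
\begin{proof}
Take the points $y_b$ of Lemma~\ref{lem:sheets}. For $b\geq1$, the map $H_b=F_{y_b}\circ\phi_y$ satisfies $\tau/4\leq|H_b|\leq6$ on the complex ball of radius $r$. Skoda's theorem and the mean value inequality give $\ell_b$ with $\ell_b\cdot H_b=1$ and $|\ell_b|\leq C\tau^{-2m-1}$ on the ball of radius $r/2$. Averaging $\ell_b(u)$ with $\overline{\ell_b(\bar u)}$ makes it real on real points. Set
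\[
w(x)=\prod_{b\geq1}\ell_b(\Pi_y(x-y))\cdot F_{y_b}(x),\qquad W=3w^2-2w^3 .
\]
Then $w=1$ on $\Gamma_y$ and $w=0$ on the other sheets. In both cases $\nabla W=6w(1-w)\nabla w=0$. The norm bound follows from \eqref{eq:few} and \eqref{eq:dot}.
\end{proof}

\subsection{The extension}

\begin{proposition}\label{prop:ext}
Let $r_0>0$ be a constant. Let $f:M\to\R$ be such that each $f\circ\phi_y$ extends holomorphically to $|u|\leq r_0$, with modulus at most $1$. Suppose Assumption \ref{A3} holds, $R\leq cr$, and $L\geq C\log(1/(\tau R))$. Then there is $g\in\cH$ with
\[
\|g\|_\cH\leq e^{L/10},\qquad\sup_M\big(|g-f|+|\nabla g-\nabla_Mf|\big)\leq e^{-L/10}.
\]
\end{proposition}
\begin{proof}
\emph{A partition of unity.} For $d_M(x,y)<2$, let $J(x,y)$ be the absolute determinant of $\Pi_x:T_y\to T_x$, which is symmetric in $x,y$. Define
\[
\beta^0(x,y)=\frac{J(x,y)}{(2\pi\sigma^2)^{m/2}}\exp\Big(-\frac{|\Pi_x(y-x)|^2}{2\sigma^2}\Big),\qquad
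\beta(x,y)=\beta^0(x,y)\,\chi\Big(\frac{|\Pi_x(y-x)|}R\Big).
\]
Set $\beta=0$ for the other pairs. Then $\beta$ is smooth and supported in $\{d_M<R\}$. The change of variables $y\mapsto\Pi_x(y-x)$ has Jacobian $J$. It shows that $\int_M\beta(x,y)\,dy=c_0\in[\frac12,1]$, independently of $x$.

\emph{One term.} Fix $y$ and write $\phi=\phi_y$, $\psi=\psi_y$. The normal projector
\[
P(u)=I-D\phi\,(D\phi^\top D\phi)^{-1}D\phi^\top
\]
is holomorphic and bounded for $|u|\leq1$. Let $\nu(u)=P(u)(\phi(u)-y)$. It equals $P(u)(\psi(u)-D\psi(u)u)$, so $|\nu(u)|\leq C|u|^2$. Define
\begin{align*}
V(u)&=(2\pi\sigma^2)^{-m/2}\det(D\phi^\top D\phi)^{-1/2}\,e^{\nu\cdot\nu/2\sigma^2}f(\phi(u)),\\
Q(u)&=P(u)\big[\sigma^{-2}V(u)(\phi(u)-y)-\nabla V(u)\big],\\
U(x)&=V(u)+Q(u)\cdot F_y(x),\qquad u=\Pi_y(x-y).
\end{align*}
At a real point $x=\phi(u)$ we have $|x-y|^2-|\nu|^2=|\Pi_x(x-y)|^2$, so $k_yU=\beta^0(\cdot,y)f$. Since $Q$ is normal, $DF_y^\top Q=Q$, and therefore
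\[
\nabla(k_yU)=k_y\big[-\sigma^{-2}V\,(x-y)+\nabla V+Q\big].
\]
The normal component of this vector vanishes. So it equals $\nabla_M(\beta^0(\cdot,y)f)$.

On $|u|\leq8R$ we have $|V|\leq C\sigma^{-m}e^{CR^2L}$. Cauchy's estimate, \eqref{eq:few}, \eqref{eq:dot} and Lemma~\ref{lem:W} give
\[
\|WU\|_{2R}\leq C\tau^{-C}\sigma^{-m-2}e^{CR^2L}\leq e^{L/20},
\]
where we use that $R$ is small and $L\geq C\log(1/(\tau R))$. Let $g_y$ be the function that Lemma~\ref{lem:trunc} associates with $WU$.

We compare $g_y$ with $\beta(\cdot,y)f$ on $M$, in value and gradient. Outside $\{|x-y|<R\}$, the target is zero. On the other sheets inside this ball, the target is zero, and so are $k_yWU$ and its gradient. On $\Gamma_y$, the functions $\beta^0$ and $\beta$ differ only where $|\Pi_x(y-x)|\geq R/2$, and the resulting error is at most $C\sigma^{-m-2}e^{-L/8}$. Altogether,
\begin{equation}\label{eq:gy}
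\|g_y\|_\cH\leq e^{L/20},\qquad
\sup_M\Big(|g_y-\beta(\cdot,y)f|+|\nabla g_y-\nabla_M(\beta(\cdot,y)f)|\Big)\leq e^{-L/9}.
\end{equation}

\emph{Summation.} The map $y\mapsto\beta(\cdot,y)f$ is continuous into $C^1(M)$. At the cost of doubling the error, we may therefore take $y\mapsto g_y$ constant on the pieces of a finite Borel partition. The function $g=c_0^{-1}\int_Mg_y\,dy$ has the required properties.
\end{proof}

\section{Consistency analysis}

\subsection{Sampling}

\begin{lemma}\label{lem:lev}
Under \eqref{eq:par}, let $N=C(L/R)^m$. For $g\in\cH$, $y\in M$ and $x=\phi_y(u)$ with complex $|u|\leq R/L$,
\begin{equation}\label{eq:lev}
|g(x)|^2\leq N\big(\|g\|_\rho^2+\mu\|g\|_\cH^2\big),\qquad
|\nabla g(x)|^2\leq N\big(\cE(g)+\mu\|g\|_\cH^2\big).
\end{equation}
\end{lemma}
\begin{proof}
The function $g$ is entire, with $|g(z)|\leq\|g\|_\cH e^{|\mathrm{Im}\,z|^2/\sigma^2}$ \cite{SHS}. Cauchy's estimate on complex lines gives $|\nabla g(z)|\leq\sigma^{-1}\|g\|_\cH e^{(|\mathrm{Im}\,z|+\sigma)^2/\sigma^2}$.

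Let $G$ be $g\circ\phi_y$ or $(\nabla g)\circ\phi_y$. Then $|G|\leq e^{CL}\|g\|_\cH$ on $|u|\leq2R$. So a Taylor polynomial $T$ of degree $D=O(L)$ is within $e^{-L}\|g\|_\cH$ of $G$ on $|u|\leq R$.

Expand $T$ in products of Legendre polynomials on the real cube inscribed in that ball. Normalized Legendre polynomials are uniformly bounded on $[-\frac12,\frac12]$. By Bernstein's growth lemma, those of degree at most $D$ remain bounded within distance $O(1/L)$ of $0$ in $\C$. Cauchy--Schwarz then gives
\[
|T(u)|^2\leq C(L/R)^m\int_{\rm cube}|T|^2\qquad\text{for }|u|\leq R/L .
\]
Replace $T$ by $G$ on both sides, and use that $du\leq A\,d\rho$ on the chart.
\end{proof}

We use the following operator Bernstein inequality \cite[Theorem 7.3.1]{Tropp}, \cite{Min}. Let $\xi_i$ be i.i.d.\ positive operators with $\|\xi_i\|\leq N$, $\|\E\xi_i\|\leq1$ and $\mathrm{Tr}\,\E\xi_i\leq D$, where $N,D\geq1$. For $\eps\leq1$, their average deviates from its mean by more than $\eps$ with probability at most $CDe^{-cn\eps^2/N}$.

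Let $B_x$ be the operator on $\cH$ representing either $g(x)^2$ or $|\nabla g(x)|^2$, and let $B=\E B_X$. Apply the inequality to $\xi_i=(B+\mu)^{-1/2}B_{X_i}(B+\mu)^{-1/2}$. This operator has norm at most $N$ by \eqref{eq:lev}, and rank at most $d$, so we may take $D=dN$. Hence, if $n\geq C\eps^{-2}N\log(dN/\delta)$, then with probability $1-\delta$, for all $g\in\cH$,
\begin{equation}\label{eq:conc}
\big|\|g\|_n^2-\|g\|_\rho^2\big|\leq\eps\big(\|g\|_\rho^2+\mu\|g\|_\cH^2\big),\qquad
\big|\hat\cE(g)-\cE(g)\big|\leq\eps\big(\cE(g)+\mu\|g\|_\cH^2\big).
\end{equation}

\subsection{Proof of Theorem \ref{thm:1}}
Take $R=cr$ and assume \eqref{eq:conc}.

In each chart, an eigenfunction with $\lambda_j\leq\Lambda+2$ solves a uniformly elliptic linear equation whose coefficients are holomorphic and bounded on a ball of constant radius. By interior analytic regularity \cite{MN}, it extends to a complex ball of constant radius $r_0$, where it is bounded by $C\|e_j\|_\rho=C$. These eigenfunctions are thus uniformly bounded and uniformly Lipschitz for $d_M$. As they are orthonormal, there are at most $C$ of them. Proposition~\ref{prop:ext} provides extensions $g_j$ with
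\begin{equation}\label{eq:gj}
\sup_M\big(|g_j-e_j|+|\nabla g_j-\nabla_Me_j|\big)+\sqrt\mu\,\|g_j\|_\cH\leq Ce^{-L/10}\leq C\eps .
\end{equation}

\paragraph{Eigenvalues.}
Let $b(g)=\|g\|_\rho^2+\cE(g)+\mu\|g\|_\cH^2$, and let $\hat b$ be its empirical version. Put $\omega_j=1/(1+\lambda_j)$ and $\hat\omega_j=1/(1+\hat\lambda_j)$. By \eqref{eq:conc},
\[
\hat\omega_j=\sup_{\dim G=j}\ \min_{g\in G\setminus\{0\}}\frac{\|g\|_\rho^2}{b(g)}+O(\eps).
\]
Since $b(g)\geq\|g\|_{H^1}^2$, the min--max principle gives $\hat\omega_j\leq\omega_j+C\eps$ for all $j$. When $\lambda_j\leq\Lambda$, the choice $G=\mathrm{Span}(g_1,\dots,g_j)$ gives $\hat\omega_j\geq\omega_j-C\eps$. This proves (a).

\paragraph{Eigenfunctions.}
Define $S$ by $\hat b(Sg,h)=\langle g,h\rangle_n$. It is self-adjoint for $\hat b$, and its nonzero eigenvalues are the $\hat\omega_i$. By \eqref{eq:conc} and \eqref{eq:gj}, for all $h\in\cH$,
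\[
\langle g_j,h\rangle_n-\omega_j\hat b(g_j,h)=\langle e_j,h\rangle_\rho-\omega_j\langle e_j,h\rangle_{H^1}+O(\eps)\,b(h)^{1/2}=O(\eps)\,b(h)^{1/2}.
\]
So $(S-\omega_j)g_j$ has $\hat b$-norm at most $C\eps$. The eigenvalue $0$, and every $\hat\omega_i$ with $|\hat\lambda_i-\lambda_j|>\gamma$, is at distance at least $c\gamma$ from $\omega_j$. The component of $g_j$ on those eigenspaces therefore has $\hat b$-norm at most $C\eps/\gamma$. Since $\|\cdot\|_{H^1}^2\leq2\hat b$, this proves (b).

\paragraph{Clusters.}
For $j\leq q$ we have $\nabla_Me_j=0$. Testing \eqref{eq:est} on $\mathrm{Span}(g_1,\dots,g_q)$ gives $\hat\lambda_q\leq Ce^{-L/5}$. By \eqref{eq:lev} and \eqref{eq:conc},
\[
\sup_M|\nabla\hat e_j|^2\leq2N\hat\lambda_j\leq e^{-L/6}\qquad(j\leq q).
\]
Clusters have bounded diameter, so $\Psi$ oscillates by at most $Ce^{-L/12}\leq\eps$ on each of them.

Pick a point $x_l$ in the $l$-th cluster, and let $w_l$ be the empirical mass of that cluster. The square matrix $O$ with rows $\sqrt{w_l}\,\Psi(x_l)$ satisfies $\|O^\top O-I\|\leq C\eps$, by orthonormality of the $\hat e_j$. Hence $OO^\top\succeq I/2$ and all $w_l$ are positive. For $l\neq l'$, it follows that
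\[
|\Psi(x_l)-\Psi(x_{l'})|^2\geq\tfrac12(w_l^{-1}+w_{l'}^{-1})\geq2 .
\]
This proves (c). \qed

\subsection{Proof of Corollary \ref{cor}}
The first claim follows from (c). For the second, the bound $\hat\omega_j\leq\omega_j+C\eps$ shows that at most $C$ indices have $\hat\lambda_i\leq\Lambda+1$. On the span of the corresponding $\hat e_i$, we have $\mu\|g\|_\cH^2\leq C\|g\|_n^2$. By \eqref{eq:conc}, their Gram matrix in $L^2(\rho)$ is then within $C\eps$ of the identity. So $\E\hat g=\sum_i\langle g_\rho,\hat e_i\rangle_\rho\hat e_i$ is within $C\eps$ of the projection of $g_\rho$ on their span. By (b) with $\gamma=1$, it is within $C\eps$ of $g_\rho$. Each coefficient of $\hat g$ has variance at most $2/n_\ell$. \qed

\subsection{Proof of Proposition \ref{prop:pinch}}
The charts at $y_\pm=(0,\pm\tau/2)$ both pass through the complex point $(u_0,0)$, where $u_0^2=100^2-(100+\tau/2)^2$. We have $|u_0|\leq11\sqrt\tau\leq R/L$. Integrating \eqref{eq:lev} along the two complex segments gives
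\[
|g(y_+)-g(y_-)|^2\leq C\tau N\big(\cE(g)+\mu\|g\|_\cH^2\big),\qquad\text{with }\tau N\leq C .
\]
On each circle, $g$ oscillates by at most $C\cE(g)^{1/2}$. Any two-dimensional space contains a nonzero $g$ with $g(y_+)=0$. For this $g$, we get $\sup_Mg^2\leq C(\cE(g)+\mu\|g\|_\cH^2)$. On the event \eqref{eq:conc} with $\eps=\frac12$, this forces $\hat\lambda_2\geq c$. \qed

\section{Analysis of the masked kernel}

We use two classical results.

\emph{Sampling of set systems} \cite{VC,HW}. Consider a class of sets of VC dimension $v$. With probability $1-\delta$, a sample of size $C\eta^{-1}(v\log(2/\eta)+\log(1/\delta))$ meets every member of probability at least $\eta$. With $\eta^{-2}$ in place of $\eta^{-1}$, all empirical frequencies are accurate to $\eta$. Sets defined by two polynomial inequalities of degree $O(D)$ in $m$ variables have $v\leq CD^m$.

\emph{Remez inequality} \cite{BG}. A polynomial of degree $D$ that is bounded by $1$ on half the volume of a ball of $\R^m$ is bounded by $C_m^D$ on that ball. By expansion in Legendre polynomials, the same holds on the complex ball of equal radius, with another $C_m$.

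\begin{lemma}\label{lem:small}
There is $a=a(m)\leq1/50$ with the following property. Let $D\geq1$ be an integer and $n\geq C(D^m+\log(1/\delta))$. With probability $1-\delta$, the sample is $a/16$-dense for $d_M$, and for every sample point $y$, every series $U$ vanishing on the samples in $B(y,\frac12)$ satisfies
\[
|U(\phi_y(u))|\leq e^{-D}\|U\|_\cD\qquad\text{for complex }|u|\leq2a .
\]
\end{lemma}
\begin{proof}
Density follows from a union bound over a net of bounded size. Normalize $\|U\|_\cD=1$. Then $|U(x)|\leq(1-|x-y|^2)^{-1/2}$, so $|U\circ\phi_y|\leq2$ on $|u|\leq\frac12$. The Taylor polynomial $T$ of degree $D$ of $U\circ\phi_y$ has error at most $\eta=4(4a)^{D+1}$ on $|u|\leq2a$.

The set $\{u\text{ real}:|u|\leq2a,\ |T(u)|>\eta\}$ contains the coordinate of no sample. Condition on $y$, apply the sampling result to the other points, and take a union bound over $y$. It follows that every such set fills less than half of the ball. By the Remez inequality, $|U\circ\phi_y|\leq(C_m^D+1)\eta$ on the complex ball. This is at most $e^{-D}$ for small $a$.
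\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:2}]
Apply Lemma~\ref{lem:small} to the first half of the sample, with $D=2s^2$. Let $y$ be one of these points, and let $x\in M\cap B(y,a)$.

\emph{Same sheet.} Let $x=\phi_y(u)$, so $|u|\leq a$. A series $U$ admissible in \eqref{eq:test} has $\|U\|_\cD\leq e^{s^2}$. Hence $|U\circ\phi_y|\leq e^{-s^2}$ on the complex ball of radius $2a$.

The functions $U_{<s}\circ\phi_y$ and $U\circ\phi_y$ have the same Taylor terms of degree below $s$. At $u$, these terms sum to at most $2e^{-s^2}$ in modulus. Since $\|U_{<s}\|_\cD\leq1$, the remaining terms of $U_{<s}\circ\phi_y$ sum to at most $\sum_{j\geq s}2(2a)^j$. Thus $|U_{<s}(x)|\leq2^{-s}$, and $y$ accepts $x$.

\emph{Another sheet.} Let $x\notin\Gamma_y$. By Lemma~\ref{lem:sheets} and \eqref{eq:dist}, $|F_y(x)|\geq\tau$ and $|F_{y_b}(y)|\geq\tau$ for $b\geq1$. Define the series
\[
G=\frac{F_y(x)}{|F_y(x)|}\cdot F_y,\qquad
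w=\prod_{b\geq1}\frac{F_{y_b}(y)}{|F_{y_b}(y)|^2}\cdot F_{y_b},\qquad
U=G-G\,(1-w)^s .
\]
We have $G=0$ on $\Gamma_y$ and $w=0$ on the other sheets. So $U$ vanishes on $M\cap B(y,\frac12)$. Since $w(y)=1$, we have $U_{<s}=G_{<s}$.

By \eqref{eq:dot}, $\|G\|_1\leq C$ and $\|U\|_1\leq\tau^{-Cs}\leq e^{s^2}$. As $\|\cdot\|_\cD\leq\|\cdot\|_1$, the series $U/C$ is admissible in \eqref{eq:test}. Moreover, $U_{<s}(x)\geq\tau-Ca^s\geq\tau/2$. Hence $v_y(x)\geq c\tau^2>2^{-s}$, and $y$ rejects $x$. Together with the density of the sample, this proves (i).

\emph{Spectrum.} Condition on the first half. Each $\theta_i$, with its assigned gradient, is now the restriction of a smooth function defined near $M$. The family $(X_i)_{i\in I}$ is $a/16$-separated and $a/4$-dense for $d_M$, so $|I|\leq C$.

The masked space consists of the sums $g=\sum_i\theta_ig_i$ with $g_i\in\cH$, and its squared norm is the least value of $\sum_i\|g_i\|_\cH^2$. Hence $|g|^2+|\nabla g|^2\leq C\sigma^{-2}\|g\|^2$ on $M$. This gives \eqref{eq:lev} on $M$ with $N=C/(\sigma^2\mu)\leq CLe^L$. The stated sample size then yields \eqref{eq:conc}.

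For the extension, repeat the proof of Proposition~\ref{prop:ext} with $W=1$ and a small constant $R\leq a/4$. Neither $r$ nor $\tau$ enters, and \eqref{eq:gy} holds with the supremum taken over $\Gamma_y$. Choose $i\in I$ with $d_M(X_i,y)\leq a/4$. On $M$, the function $\theta_i$ is supported in $\Gamma_y$. On the support of $\beta(\cdot,y)$, it equals $1$ and has zero gradient. Therefore $\theta_ig_y$ satisfies \eqref{eq:gy} on all of $M$, in the masked space, up to a constant factor. Summation gives \eqref{eq:gj}.

The proofs of (a) and (b) used only \eqref{eq:conc} and \eqref{eq:gj}, so (ii) follows.
\end{proof}

\section{Sample complexity}

This section proves the three parts of Theorem~\ref{thm:3}.

\subsection{Upper bound}
Apply Lemma~\ref{lem:small} with $D=\lceil C\log(1/\tau)\rceil$. Let $\hat M$ be the set of $x\in\R^d$ for which some sample $y\in B(x,a)$ has the following property: $|U(x)|\leq e^{-D}\|U\|_\cD$ for all series $U$ at $y$ that vanish on the samples in $B(y,\frac12)$. The lemma gives $M\subset\hat M$.

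Now let $\mathrm{dist}(x,M)\geq\tau/3$, and let $y\in B(x,a)$ be a sample. The series
\[
U=\prod_{b\geq0}\frac{F_{y_b}(x)}{|F_{y_b}(x)|}\cdot F_{y_b}
\]
vanishes on $M\cap B(y,\frac12)$ and has norm at most $C$. Also $U(x)\geq(\tau/3)^K$. Hence $x\notin\hat M$.

Since clusters are at least $\tau$ apart, two points of $M$ lie in the same cluster exactly when they lie in the same connected component of $\hat M$. \qed

\subsection{Lower bound}
Let $\iota(\vartheta)=1000(\cos\vartheta_j,\sin\vartheta_j)_{j\leq m}$ parameterize a flat torus. Let $D=\lceil(200n)^{1/m}\rceil$. Let $\Phi(\vartheta)\in\R^N$, with $N=(2D+1)^m\geq200n$, list the orthonormal real trigonometric monomials of degree at most $D$ in each variable. For $\xi\sim\mathcal N(0,I_N)$, set
\[
h(\vartheta)=e^{-C_1D}\,\xi\cdot\Phi(\vartheta),\qquad X=\big(\iota(\vartheta),\,h(\vartheta)+\tau Y\big),
\]
where $\vartheta$ and the label $Y\in\{\pm1\}$ are independent and uniform.

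With probability at least $0.99$ we have $|\xi|^2\leq100N$. In that case $|h|\leq10Ne^{(m-C_1)D}$ on the strip $\max_j|\mathrm{Im}\,\vartheta_j|\leq1$, which is below any given constant if $C_1=C_1(m)$ is large. Each cluster is then a small holomorphic perturbation of the flat torus, so Assumption~\ref{A1} holds by the implicit function theorem.

Moreover, $|h(\vartheta)-h(\vartheta')|\leq|\iota(\vartheta)-\iota(\vartheta')|$ for all real parameters, and for the complex parameters of neighbouring charts. The corresponding points of opposite clusters are therefore at least $\sqrt2\,\tau$ apart. Within one cluster, points at geodesic distance at least $8$ are more than $1$ apart. So Assumptions \ref{A2} and \ref{A3} hold with $r=1$.

The labelled sample reveals only the $\vartheta_i$ and $h(\vartheta_i)$. Let $\vartheta_0$ be the parameter of a test point. We have $|\Phi(\vartheta_0)|^2=N$, while the projection of $\Phi(\vartheta_0)$ on $\mathrm{Span}(\Phi(\vartheta_i))_{i\leq n}$ has mean square at most $n$. By Markov's inequality, with probability $0.99$ the conditional law of $h(\vartheta_0)$ is Gaussian with standard deviation at least $e^{-C_1D}$. If $n\leq c\log^m(1/\tau)$, this exceeds $100\tau$.

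The two conditional laws of the test point, for $Y=\pm1$, are then within $0.01$ in total variation. Hence any classifier errs with probability at least $0.48$ under the prior. Discarding the event $|\xi|^2>100N$ leaves an admissible $\xi$ for which the error is at least $0.4$. \qed

\subsection{Adversarial noise}
We first show that a polynomial cannot leave a sublevel set without crossing a sizeable transition zone.

\begin{lemma}\label{lem:zone}
Let $P$ be a vector-valued polynomial of degree $D$ on a ball $B\subset\R^m$. If $|P(u_0)|>2t$ for some $u_0\in B$, then, within $B$,
\[
\mathrm{vol}\{t<|P|\leq2t\}\geq cD^{-2m}\,\mathrm{vol}\{|P|\leq t\}.
\]
\end{lemma}
\begin{proof}
On a ray from $u_0$, consider a maximal interval $[\alpha,\alpha+l]$ inside $B$ on which $|P|^2\leq4t^2$. Equality holds at $\alpha$. By Markov's inequality for the derivative of a polynomial, $|P|^2>t^2$ on $[\alpha,\alpha+\kappa l]$, where $\kappa=c/D^2$. For the radial measure $x^{m-1}dx$, this subinterval carries at least a fraction $\kappa^m$ of the interval. Sum over intervals and integrate over directions.
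\end{proof}

The estimator is a local fit in the spirit of \cite{ACL}, with analytic candidates. Denote the observed points by $\tilde X_i$, and set $t=\tau/50$.

A \emph{candidate} at $i$ is a map $F(x)=(I-\Pi)(x-z)-\psi(\Pi(x-z))$. Here $|z-\tilde X_i|\leq t/2$, and $\Pi$ is an orthogonal projector of rank $m$. The map $\psi$ sends its range to its kernel, has $\psi(0)=0$, and extends holomorphically to radius $20$ with $\|D\psi\|\leq1$. The noise changes the value of $F$ at a sample by at most $t$. A candidate is \emph{valid} if
\begin{enumerate}
\item at least $c_1n$ observed points in $B(\tilde X_i,a)$ have $|F|\leq t$, and
\item no observed point in $B(\tilde X_i,\frac12)$ has $t<|F|\leq20t$.
\end{enumerate}
Link $i$ to $j$ if $|\tilde X_j-\tilde X_i|\leq a$ and $|F(\tilde X_j)|\leq t$ for some valid candidate at $i$. Output the connected components.

Fix an $a$-net $\mathcal N$ of $(M,d_M)$ of size at most $C$, and let $D=\lceil C\log(1/\tau)\rceil$. With probability $1-\delta$, the unperturbed sample has the following properties. Every geodesic ball of radius $a/16$ contains at least $c_1n$ points. In each chart $\phi_y$ with $y\in\mathcal N$, the subsets of $B=\{|u|\leq\frac14\}$ defined by two polynomial inequalities of degree $2D$ have frequencies accurate to a small constant. Finally, those of volume at least $c_2D^{-2m}$ contain a sample, where $c_2$ is a small constant. This last property requires $n\geq CD^{2m}(D^m\log D+\log(1/\delta))$, which holds by hypothesis.

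\emph{Clusters are connected.} The true equation $F_{X_i}$ is a valid candidate. Indeed, observed points from its own sheet have $|F|\leq t$, and those from the other sheets have $|F|\geq\tau-t=49t$. It links $i$ to all $j$ with $d_M(X_i,X_j)\leq a/2$, which connects the samples of each cluster.

\emph{No link joins two clusters.} Let $F$ be valid at $i$. By the first condition, there is $y\in\mathcal N$ with $|y-X_i|\leq3a$ such that $H=F\circ\phi_y$ satisfies $|H|\leq2t$ at the coordinates of at least $cn$ samples in $B$. Let $P$ be the Taylor polynomial of $H$ of degree $D$, so that $|P-H|\leq t$ on $B$. Then $\{|P|\leq3t\}$ has volume at least $c$.

By the second condition, $\{3t<|P|\leq6t\}$ contains no sample, so its volume is below $c_2D^{-2m}$. Lemma~\ref{lem:zone} now forces $|P|\leq6t$, and hence $|H|\leq7t$, on all of $B$.

The second derivatives of $H$ are bounded, so $\|DH(0)\|\leq C\sqrt\tau$. For a unit vector $v\in T_y$, this gives $|(I-\Pi)v|\leq|\Pi v|+C\sqrt\tau$, and therefore $|\Pi v|\geq\frac12$. Also $\|D\psi_y\|\leq1/80$ on $B$. By the contraction principle, the image of $B$ under $u\mapsto\Pi(\phi_y(u)-y)$ contains the ball of radius $1/10$ in the range of $\Pi$.

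Let $j$ be $i$ itself, or an index linked to $i$ through $F$. Then $|X_j-y|\leq5a\leq1/10$ and $|F(X_j)|\leq2t$. Choose $u\in B$ with $\Pi\phi_y(u)=\Pi X_j$. Then
\[
|X_j-\phi_y(u)|=|F(X_j)-H(u)|\leq9t<\tau .
\]
By Assumption~\ref{A2}, $X_j$ lies in the cluster of $y$. \qed

\end{document}
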